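# Adaptive Submodular Policy Optimization Beyond 1 − 1/e

Claude

*Autonomous unpublished manuscript*

**Keywords:** adaptive submodularity, reference policies, approximation ratios

## Summary

The guarantee of KL-regularized policy optimization for adaptive submodular rewards is at best $1-1/e$. We exceed this ratio with a different regularizer. Before the first step, a few random actions receive discounted prices, and the policy then maximizes gain per unit price. With $K$ actions and horizon $n=cK$, the ratio tends to $1-(1-c)^{1/c}$. The same idea competes with all policies near a history-independent reference, even when the action space is infinite.

## Contribution(s)

1. We attain the ratio $1-(1-c)^{1/c}-o(1)$ against the optimal adaptive policy, at the computational cost of greedy (Theorem 1).
   **Context:** Golovin & Krause (2011) and Anonymous (n.d.) obtain $1-1/e$. For problems without observations, Filmus et al. (2025) obtain our ratio and prove it optimal when $1/c$ is an integer.
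2. We attain $1-(1-1/C)^C-o(1)$ against every policy whose likelihood ratio to the reference is at most $C$, using $O(Cn)$ reference samples. This is optimal for every real $C\ge 2$ (Theorems 2 and 5).
   **Context:** The reference may depend on the context but not on the history. The result fails without this restriction (Proposition 6).
3. For a KL trust region of radius $\kappa\ge\ln 2$, the best efficiently attainable ratio is $1-1/e+\Theta(e^{-\kappa})$ (Corollary 4 and Theorem 5).
   **Context:** This is a long-horizon statement, and we do not determine the constant.

## Abstract

We give an efficient policy for adaptive submodular maximization that beats $1-1/e$ when the horizon is a constant fraction $c$ of the number of actions. Its ratio tends to $1-(1-c)^{1/c}$, and the observations need not be independent. The policy is greedy with random multiplicative weights that are drawn once per episode. Drawing the weights from a reference policy extends the result to large action spaces. There we obtain the optimal ratio for likelihood-ratio trust regions of radius at least $2$, and the optimal order of improvement over $1-1/e$ for KL trust regions.

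## 1 Introduction

In sensing, diagnosis, and preference elicitation, an action becomes less useful as more is observed. Golovin & Krause (2011) formalized this as *adaptive submodularity* and showed that the greedy policy earns a $1-1/e$ fraction of the optimal value.

*Adaptive Submodular Policy Optimization* (Anonymous, n.d.), which we call ASPO, regularizes the greedy policy toward a reference policy. Its policy improvement theorem (Theorem 4 there) gives the ratio $1-e^{-1/\gamma'}$, where $\gamma'\ge1$ decreases as the regularization weakens. Regularization can therefore only lower that guarantee, which never exceeds $1-1/e$.

We show that regularization can raise the guarantee. The classic analysis charges the policy for every action of its competitor. A policy that favors random actions takes some of the competitor's actions, and these need not be charged. The difficulty is that the competitor is adaptive, and a single observation can change all later decisions of either policy. We handle this with a leave-one-out argument that compares two runs only while they coincide.

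Write
$$\rho(c)=1-(1-c)^{1/c}.$$
Our results are these.

1. With $K$ actions, the ratio is $\rho(n/K)$ up to an explicit error. For $K=2n$, the limit rises from $0.632$ to the optimal value $3/4$ (Section 4.1).
2. With any number of actions, the ratio exceeds $1-1/e$ against every policy in a fixed trust region around a history-independent reference (Section 4.2).
3. The trust-region ratios are optimal, exactly for likelihood ratios and in order for KL (Section 5).

## 2 Background

All results hold for each context $x$ and can be averaged over contexts, so we fix $x$ and omit it. The sets of actions $\mathcal A$ and observations are countable.

We use the model of Golovin & Krause (2011). A hidden *realization* $\phi$ is drawn from a known prior, and action $a$ reveals $\phi(a)$. The entries of $\phi$ may be correlated. Trials that give fresh observations count as separate actions. A *history* $h$ is a finite set of action-observation pairs that has positive probability, and its reward is $r(h)\ge0$.

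A policy takes $n$ actions based on its past observations and a random *seed* that is independent of $\phi$. Its value is $V(\pi)=\mathbb E[r(h_n)]$. Let $V^*<\infty$ be the supremum over all policies. We write $y_+=\max\{y,0\}$.

### 2.1 Adaptive Submodularity

The *gain* of action $a$ at history $h$ is
$$\Delta(a\mid h)=\mathbb E\big[r(h\cup\{(a,\phi(a))\})\,\big|\,h\big]-r(h).$$
We assume that
$$\Delta(a\mid h)\ge\Delta(a\mid h')\ge0\qquad\text{for all $a$ and } h\subseteq h'. \tag{1}$$
A repeated action has zero gain, and every gain is at most $V^*$. As in the analysis of ASPO, gains can be evaluated. Whenever we maximize the gain over an infinite set, we assume that the maximum is attained.

### 2.2 KL-Regularized Policy Optimization

For a reference $\pi_0$ and a parameter $\beta>0$, the objective of ASPO is maximized by
$$\pi_\beta(a\mid h)\propto\pi_0(a\mid h)\exp[\Delta(a\mid h)/\beta]. \tag{2}$$
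A policy is *$\gamma$-approximate greedy* if its expected gain at each history is at least $1/\gamma$ times the largest gain. ASPO proves that if $\pi_0$ has this property, then $V(\pi_\beta)\ge(1-e^{-1/\gamma'})V^*$ for some $\gamma'\in[1,\gamma]$.

The constrained counterpart of the KL penalty is the *trust region* $\mathrm{KL}(\pi(\cdot\mid h)\,\|\,\pi_0)\le\kappa$ for all $h$ (Schulman et al., 2015). We also study the trust region $\pi(a\mid h)\le C\pi_0(a)$. When the reference is history-independent and gains lie in $[0,1]$, the latter contains (2) for $C=e^{1/\beta}$.

## 3 Algorithm

We first explain why (2) cannot beat $1-1/e$, and then describe our policy.

### 3.1 Classic Greedy Policies

The standard hard instance for greedy has only $2n$ actions. Cut the unit square into $n$ equal columns. Add $n$ disjoint rows of heights $b(1-b)^{j-1}$, $j=1,\dots,n$, with $b$ slightly above $1/n$. The reward is the covered area.

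The columns cover everything, but greedy takes the rows and earns $1-(1-b)^n$. For fixed $\beta$ and a reference with full support, scaling up the reward makes (2) converge to greedy. A better ratio therefore requires a different policy.

### 3.2 Greedy with Random Prices

A *price function* is a continuous nondecreasing map $\psi:[0,\infty)\to(0,1]$ with $\psi(z)=1$ for $z\ge1$. An *offer* is a pair $(a,z)$ of an action and a *mark* $z\in[0,1)$.

**Algorithm 1** `PriceGreedy`

1. **Input:** a price function $\psi$ and a random finite list of offers $\mathcal L$.
2. Let $q(a)$ be the least $\psi(z)$ over offers $(a,z)\in\mathcal L$, or $1$ if $a$ has no offer.
3. For $t=1,\dots,n$, take $a_t\in\arg\max_a\Delta(a\mid h_{t-1})/q(a)$ and observe $\phi(a_t)$. Break ties by a fixed enumeration of $\mathcal A$.

We denote this policy by $\hat\pi$. In each step, it only has to compare the greedy action with the listed ones. Two quantities govern its value:
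$$\mu=\int_0^1\psi(z)\,dz,\qquad m(w)=\max_{z\in[0,1]}\Big(1-\frac zw\Big)\psi(z)\quad(w>1).$$
Informally, discounts slow the policy down by the factor $\mu$. In return, a competitor's action whose mark is uniform on $[0,w]$ is charged $m(w)$ instead of $1$. The exponent in the classic bound changes from $1$ to $\mu/m(w)$.

## 4 Analysis

We begin with finite action spaces, where we compete with the optimal policy, and then turn to reference policies. Full proofs are in Appendix A.

### 4.1 Finite Action Spaces

**Theorem 1** (Beyond $1-1/e$)**.** *Let $|\mathcal A|\le K$ and $c=n/K<1$. Draw $U_a$ uniformly from $[0,1]$, once and independently for each action. Let $\hat\pi$ maximize*
$$\max\{U_a,\,1-c\}\cdot\Delta(a\mid h_{t-1})$$
*in each step. Then*
$$V(\hat\pi)\ge\left[1-(1-c)^{1/c}-\frac1{1-c}\Big(\frac1{\sqrt K}+\frac1n\Big)\right]V^*.$$

*Proof Sketch.* This is `PriceGreedy` with marks $z_a=(1-U_a)/c$ and $\psi(z)=(1-c)/(1-cz)$ on $[0,1]$. Then $m(1/c)=1-c$ and $\mu/m(1/c)=-\ln(1-c)/c$. Lemma 8 turns this exponent into a guarantee. □

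The policy uses at most $nK$ gain evaluations, as greedy does. The long-horizon ratios compare as follows.

| $K/n$ | 2 | 3 | 4 | 10 |
|---|---|---|---|---|
| Greedy, and the best case of ASPO | 0.632 | 0.632 | 0.632 | 0.632 |
| Theorem 1 | 0.750 | 0.704 | 0.684 | 0.651 |

Comparing the power series of $\ln(1-c)/c$ and $\ln(1-c/2)$ gives $\rho(c)\ge1-1/e+c/(2e)$. So Theorem 1 also beats the finite-horizon greedy ratio $1-(1-1/n)^n$ whenever $2n\le K\le n^2/200$.

When $1/c$ is an integer, the limit $\rho(c)$ is optimal. Filmus et al. (2025, Theorem 1.4) show that in this case, for any $\varepsilon>0$, the ratio $(1+\varepsilon)\rho(c)$ requires exponentially many value queries. Their instances are monotone submodular set functions, which satisfy (1) with constant observations.

### 4.2 Guarantees in a Trust Region

Now let the reference $\pi_0$ be a distribution on $\mathcal A$ that does not depend on the history. We do not assume that it is approximately greedy. The competing policies are fully adaptive. Put
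$$n'=n+2\sqrt{n\ln n},\qquad \delta_n=\sqrt{(\ln n)/n},\qquad n\ge2.$$

**Theorem 2** (Bounded Likelihood Ratio)**.** *Fix $C>1$. Draw $K=\lceil Cn'\rceil$ independent samples from $\pi_0$, and let $\hat\pi$ be the policy of Theorem 1 on the sampled actions. Every policy with $\pi(a\mid h)\le C\pi_0(a)$ for all $a$ and $h$ satisfies*
$$V(\hat\pi)\ge\big[1-(1-1/C)^C-O(\delta_n)\big]V(\pi),$$
*where the hidden constant depends only on $C$.*

*Proof Sketch.* With high probability, rejection sampling can run $\pi$ inside the sample. □

This policy never maximizes over $\mathcal A$, and its numbers of samples and evaluations do not depend on $|\mathcal A|$.

A KL trust region permits unbounded likelihood ratios. To handle these, we keep all actions available and use the reference only to choose the discounts.

**Theorem 3** (General Trust Regions)**.** *Fix a price function $\psi$ and $\underline w>1$. Run* `PriceGreedy` *with a $\mathrm{Poisson}(n')$ number of independent offers, each with an action from $\pi_0$ and an independent uniform mark. Let $\pi$ use only actions in the support of $\pi_0$, and suppose that*
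$$\sum_a\pi(a\mid h)\;m\Big(\max\Big\{\frac{\pi(a\mid h)}{\pi_0(a)},\,\underline w\Big\}\Big)\le M\qquad\text{for all }h.$$
*Then $V(\hat\pi)\ge[1-e^{-\mu/M}-O(\delta_n)]V(\pi)$, where the hidden constant depends only on $\psi(0)$ and $\underline w$.*

*Proof Sketch.* We generate the offers and the actions of $\pi$ from one Poisson process, so that Lemma 8 applies. □

**Corollary 4** (KL Trust Region)**.** *Let $\kappa\ge0$ and $\epsilon=e^{-\kappa}/(6e)$. In Theorem 3, take $\psi(z)=\max\{1/2,\,1+\epsilon\ln z\}$ on $[0,1]$. Every policy with $\mathrm{KL}(\pi(\cdot\mid h)\,\|\,\pi_0)\le\kappa$ for all $h$ satisfies*
$$V(\hat\pi)\ge\Big[1-\frac1e+\frac{e^{-\kappa}}{48}-O(\delta_n)\Big]V(\pi).$$

## 5 Lower Bounds

The instances in this section have constant observations. A policy may evaluate the reward on any set of actions.

**Theorem 5** (Optimality)**.** *Fix a real $C\ge2$ and $\varepsilon>0$. There is $\alpha>0$ such that the following holds for all large $n$. For every policy $\hat\pi$ that makes at most $e^{\alpha n}$ reward evaluations, there is an instance with $n^3$ actions, a uniform reference, and a policy $\pi\le C\pi_0$ such that*
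$$V(\hat\pi)<\big[1-(1-1/C)^C+\varepsilon\big]V(\pi).$$

*Proof Sketch.* We hide a good $1/C$ fraction of the actions so that typical evaluations reveal nothing about it. □

This matches Theorem 2. The competitor also has KL divergence at most $\ln C$ at every history. For $c\le1/2$, we have $-\ln(1-c)/c\le1+c$, and hence $\rho(c)\le1-1/e+c/e$. So for $\kappa\ge\ln2$, the best long-horizon ratio attainable with $\mathrm{poly}(n,|\mathcal A|)$ evaluations lies between
$$1-\frac1e+\frac{e^{-\kappa}}{48}\qquad\text{and}\qquad1-\frac1e+\frac{e^{-\kappa}}{e}.$$

**Proposition 6** (History-Dependent References)**.** *Fix $\varepsilon>0$ and let $\pi_0$ depend on the history. No policy with polynomially many evaluations of $r$ and $\pi_0$ guarantees, for all large $n$, the ratio $1-1/e+\varepsilon$ against every $\pi$ with $\pi(a\mid h)\le2\pi_0(a\mid h)$.*

## 6 Related Work

The closest result is that of Filmus et al. (2025). They obtain $\rho(c)$ for monotone submodular set functions by rounding the measured continuous greedy algorithm, and note that this is implicit in Feldman et al. (2011). That method fixes a set in advance and compares it with the best fixed set. Continuous methods can compete with adaptive policies when observations are independent (Asadpour & Nazerzadeh, 2016). Theorem 1 needs no independence, relaxation, or rounding. To our knowledge, it is the first efficient guarantee that exceeds $1-1/e$ by a constant for all adaptive submodular problems with a given $n/K$.

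Regularized greedy methods have been studied for set functions (Sakaue, 2020) and for adaptive problems with modular costs (Tang & Yuan, 2021). Both works keep the coefficient $1-1/e$. Weitzman & Sabato (2024) sharpen the adaptive greedy analysis through a parameter of the policy on the given instance, whereas our ratios are worst-case.

Several of our tools are borrowed. Random priorities that are drawn once come from online matching (Karp et al., 1990). So do their multiplicative form (Aggarwal et al., 2011), the threshold argument that varies one priority (Devanur et al., 2013), and their interpretation as prices (Eden et al., 2021). Those analyses use the fact that removing a vertex changes a run monotonically. Observations destroy this property, and we rely instead on the atom of undiscounted prices. The coupling in Theorem 3 resembles the Poisson representation of Li & El Gamal (2018). Theorem 5 adapts the hidden-set method of Nemhauser & Wolsey (1978) and Vondrák (2013) to trust regions.

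## 7 Conclusions

Random discounts, drawn once per episode, raise the guarantee of adaptive greedy above $1-1/e$. The resulting ratios are optimal for integer $K/n$ and for likelihood ratios $C\ge2$.

The results have limitations. Like the analysis of ASPO, they assume known gains. They concern an explicit policy rather than one trained by gradients, they need a moderately long horizon, and we report no experiments. We do not determine the optimal ratio for $1<C<2$ or the exact constant for KL trust regions.

## References

G. Aggarwal, G. Goel, C. Karande, and A. Mehta. Online vertex-weighted bipartite matching and single-bid budgeted allocations. In *SODA*, 2011.

Anonymous. Adaptive submodular policy optimization. Manuscript under double-blind review, n.d.

A. Asadpour and H. Nazerzadeh. Maximizing stochastic monotone submodular functions. *Management Science*, 2016.

N. Devanur, K. Jain, and R. Kleinberg. Randomized primal-dual analysis of RANKING for online bipartite matching. In *SODA*, 2013.

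A. Eden, M. Feldman, A. Fiat, and K. Segal. An economics-based analysis of RANKING for online bipartite matching. In *SOSA*, 2021.

M. Feldman, J. Naor, and R. Schwartz. A unified continuous greedy algorithm for submodular maximization. In *FOCS*, 2011.

Y. Filmus, R. Schwartz, and A. Smal. Separating coverage and submodular: Maximization subject to a cardinality constraint. In *IPCO*, 2025. arXiv:2411.05553.

D. Golovin and A. Krause. Adaptive submodularity: Theory and applications in active learning and stochastic optimization. *JAIR*, 42:427–486, 2011.

R. Karp, U. Vazirani, and V. Vazirani. An optimal algorithm for on-line bipartite matching. In *STOC*, 1990.

C. T. Li and A. El Gamal. Strong functional representation lemma and applications to coding theorems. *IEEE Transactions on Information Theory*, 2018.

G. Nemhauser and L. Wolsey. Best algorithms for approximating the maximum of a submodular set function. *Mathematics of Operations Research*, 1978.

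S. Sakaue. Differentiable greedy submodular maximization: Guarantees, gradient estimators, and applications. arXiv:2005.02578, 2020.

J. Schulman, S. Levine, P. Abbeel, M. Jordan, and P. Moritz. Trust region policy optimization. In *ICML*, 2015.

S. Tang and J. Yuan. Adaptive regularized submodular maximization. arXiv:2103.00384, 2021.

J. Vondrák. Symmetry and approximability of submodular maximization problems. *SIAM Journal on Computing*, 2013.

S. Weitzman and S. Sabato. Adaptive combinatorial maximization: Beyond approximate greedy policies. arXiv:2404.01930, 2024.

## A Proofs

Consider a deterministic policy that stops after a bounded number of steps $T$. It produces a given possible transcript exactly when $\phi$ agrees with that transcript. So the law of $\phi$ given the transcript is the prior conditioned on the history, and
$$\mathbb E[r(h_T)]=r(\emptyset)+\mathbb E\sum_{t\le T}\Delta(a_t\mid h_{t-1}). \tag{3}$$

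The first lemma is the concatenation argument of Golovin & Krause (2011), keeping two bounds on each gain.

**Lemma 7** (Value Upper Bound)**.** *Run two deterministic policies, each for a bounded number of steps, on the same realization. Let the first stop at history $h$. Let the second take actions $b_1,\dots,b_N$, with histories $h^*_i$. Then*
$$\mathbb E[r(h_N^*)]\le\mathbb E[r(h)]+\mathbb E\sum_{i\le N}\min\{\Delta(b_i\mid h),\,\Delta(b_i\mid h^*_{i-1})\}.$$

*Proof.* Run the second policy, and then the first from its start. The final history is $h\cup h_N^*$. Gains are nonnegative, so (3) gives $\mathbb E[r(h^*_N)]\le\mathbb E[r(h\cup h^*_N)]$. Running them in the other order gives
$$\mathbb E[r(h\cup h^*_N)]=\mathbb E[r(h)]+\mathbb E\sum_{i\le N}\Delta(b_i\mid h\cup h^*_{i-1}).$$
Now apply (1) to each term. □

For the main lemma, one seed, independent of $\phi$, determines both the list $\mathcal L$ and the random choices of a competitor. The competitor takes $N\le n$ actions $b_i$, with histories $h_i^*$ and gains $d_i=\Delta(b_i\mid h^*_{i-1})$.

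We call the competitor *embedded* if there are a $\sigma$-field $\mathcal G$, a list $\mathcal L_0$, and random variables $w_i>1$ and $z_i$ such that:

- $\phi$, $N$, $\mathcal L_0$, and all $b_i$ and $w_i$ are $\mathcal G$-measurable;
- given $\mathcal G$, the $z_1,\dots,z_N$ are independent, and $z_i$ is uniform on $[0,w_i]$;
- $\mathcal L$ consists of $\mathcal L_0$ and the offers $(b_i,z_i)$ with $i\le N$ and $z_i<1$.

**Lemma 8** (Random Prices)**.** *For an embedded competitor and constants $L,B>0$, define*
$$D=\sum_{(a,z)\in\mathcal L}(1-\psi(z)),\qquad R=\min\Big\{1,\frac{(n-D)_+}{L}\Big\},$$
$$g_i=\frac{m(w_i)}{1-1/w_i},\qquad W_i=g_i+\sum_{j\le N,\;j\ne i}g_j\mathbb 1\{z_j\ge1\},\qquad\lambda_i=\min\Big\{1,\frac B{W_i}\Big\}.$$
*Then* `PriceGreedy` *satisfies*
$$V(\hat\pi)\ge\big(1-e^{-L/(B+1)}\big)\,v,\qquad\text{where }v=\mathbb E[R\,r(h^*_N)]-\mathbb E\sum_{i\le N}(1-\lambda_i)d_i .$$

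In our applications, $R$ and $\lambda_i$ are typically close to $1$. They absorb the fluctuations of the marks.

*Proof.* **Step 1: measuring time by the price paid.** For the analysis, let the policy continue past step $n$. Define
$$s_t=\frac{\Delta(a_t\mid h_{t-1})}{q(a_t)},\qquad p_t=\sum_{k\le t}q(a_k),\qquad\sigma(u)=\min\{t:p_t>u\},\qquad S(u)=s_{\sigma(u)}$$
for $u\ge0$. Prices are at least $\psi(0)$, so $\sigma(u)$ and $S(u)$ are bounded for each $u$. Prices are fixed and gains decrease, so $s_t$ and $S(u)$ are nonincreasing. By construction,
$$\sum_{k\le t}\Delta(a_k\mid h_{k-1})=\int_0^{p_t}S(y)\,dy. \tag{4}$$

If $s_n>0$, then $a_1,\dots,a_n$ are distinct, and so $p_n\ge n-D$. If $s_n=0$, then $S$ vanishes after $p_n$. In both cases,
$$\int_0^{p_n}S\;\ge\;\int_0^{(n-D)_+}S\;\ge\;\int_0^{RL}S\;\ge\;R\int_0^LS,$$
where the last step uses that $S$ is nonincreasing. Put
$$f(u)=\mathbb E[R\,S(u)],\qquad F(u)=\mathbb E[R]\,r(\emptyset)+\int_0^uf(y)\,dy.$$
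Then (3) and (4) give $V(\hat\pi)\ge F(L)$.

**Step 2: bounding the gap.** Fix $u$ and let $X_i=\Delta(b_i\mid h_{\sigma(u)})$. Prices are at most $1$, so
$$\int_0^{p_{\sigma(u)}}S\le\int_0^uS+S(u).$$
For a fixed seed, apply Lemma 7 with $h=h_{\sigma(u)}$, and expand $\mathbb E[r(h)]$ by (3) and (4). Multiply by $R$, which depends only on the seed, and average over seeds. Since $\min\{X_i,d_i\}\le\lambda_iX_i+(1-\lambda_i)d_i$ and $R\le1$, we obtain
$$v\le F(u)+f(u)+\mathbb E\sum_{i\le N}\lambda_iRX_i. \tag{5}$$

**Step 3: varying one mark.** Condition on $\mathcal G$, fix $i\le N$, and also condition on all $z_j$ with $j\neq i$. Write $\mathbb E_i$ for the remaining expectation over $z=z_i$. The run is now a deterministic function of $z$, and $\lambda_i$ is a constant.

All $z\ge1$ give the same list, and hence the same run, which we call the *base run*. Let $h^\circ$, $S^\circ$, and $R^\circ$ be its values of $h_{\sigma(u)}$, $S(u)$, and $R$. Let $X^\circ=\Delta(b_i\mid h^\circ)$. An extra offer can only increase $D$, so $R\le R^\circ$ for every $z$.

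Suppose that $X_i>0$ for some $z$. Then the run with mark $z$ does not take $b_i$ in its first $\sigma(u)$ steps. Passing to the base run can only raise the price of $b_i$, and it changes no other price. Ties are broken in a fixed order, so by induction the two runs take the same actions at the same prices in those steps. Hence $h_{\sigma(u)}=h^\circ$ and $S(u)=S^\circ$. The selection rule in step $\sigma(u)$ of the run with mark $z$ then gives
$$X_i=X^\circ\le\Delta(b_i\mid h_{\sigma(u)-1})\le q(b_i)\,S^\circ\le\psi(z)\,S^\circ .$$

We have shown that $X_i\le X^\circ\,\mathbb 1\{X^\circ\le\psi(z)S^\circ\}$ for every $z$. The set of $z\in[0,w_i]$ where the indicator equals $1$ is either empty or an interval $[z_0,w_i]$ with $z_0\le1$. In the second case,
$$\mathbb E_i[X_i]\le\Big(1-\frac{z_0}{w_i}\Big)X^\circ\le\Big(1-\frac{z_0}{w_i}\Big)\psi(z_0)S^\circ\le m(w_i)S^\circ.$$
The final bound is trivial in the first case. The base run occurs on the event $z_i\ge1$, which has probability $1-1/w_i$. Therefore
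$$\mathbb E_i[\lambda_iRX_i]\le\lambda_i\,m(w_i)R^\circ S^\circ=\mathbb E_i\big[\lambda_i\,g_i\mathbb 1\{z_i\ge1\}\,R\,S(u)\big]. \tag{6}$$

**Step 4: summing and integrating.** Let $W=\sum_{j\le N}g_j\mathbb 1\{z_j\ge1\}$. Whenever $z_i\ge1$, we have $W_i=W$. So
$$\sum_{i\le N}\lambda_ig_i\mathbb 1\{z_i\ge1\}=\min\{W,B\}\le B.$$
Together with (5) and (6), this gives $v\le F(u)+(B+1)f(u)$ for every $u\ge0$.

The function $F$ is absolutely continuous with $F'=f$ almost everywhere. Hence $e^{u/(B+1)}(v-F(u))$ is nonincreasing. Since $F(0)\ge0$, we get $F(L)\ge(1-e^{-L/(B+1)})v$. □

*Proof of Theorem 1.* The variables $z_a=(1-U_a)/c$ are independent and uniform on $[0,1/c]$. List $(a,z_a)$ whenever $z_a<1$, and let $\psi(z)=(1-c)/(1-cz)$ on $[0,1]$. Then $1/q(a)=\max\{U_a,1-c\}/(1-c)$, so $\hat\pi$ is `PriceGreedy`. With $\theta=-\ln(1-c)/c\ge1$, we have
$$\mu=(1-c)\theta,\qquad m(1/c)=1-c.$$

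It suffices to compete with an arbitrary deterministic policy $\pi$. After deleting repetitions, it takes $N\le n$ distinct actions $b_i$, which are functions of $\phi$. Let $\mathcal G$ be generated by $\phi$ and the marks of the other actions. Then $\pi$ is embedded, with $z_i=z_{b_i}$, $w_i=1/c$, and $g_i=1$. Take
$$L=n\mu,\qquad B=n(1-c)+c.$$
We bound the two error terms using $\mathbb E(Y-\mathbb EY)_+\le\frac12\sqrt{\operatorname{Var}Y}$.

The variable $D$ is a sum of at most $K$ independent terms. Each lies in $[0,c]$, is nonzero with probability $c$, and has mean $c(1-\mu)$. So $\mathbb ED\le n-L$ and $\operatorname{Var}D\le Kc^3=nc^2$. Hence
$$\mathbb E[1-R]\le\frac{\mathbb E(D-\mathbb ED)_+}{L}\le\frac{c\sqrt n}{2n(1-c)}\le\frac1{2(1-c)\sqrt K}.$$

Given $\mathcal G$, the variable $W_i$ is stochastically dominated by $1+\mathrm{Bin}(n-1,1-c)$, which has mean $B$. Hence
$$\mathbb E[1-\lambda_i\mid\mathcal G]\le\frac{\mathbb E[(W_i-B)_+\mid\mathcal G]}{B}\le\frac{\sqrt{nc}}{2n(1-c)}=\frac1{2(1-c)\sqrt K}.$$

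Now $R$ is independent of $\phi$, each $d_i$ is $\mathcal G$-measurable, and $\mathbb E\sum_id_i\le V(\pi)$ by (3). Therefore
$$v\ge\Big(1-\frac1{(1-c)\sqrt K}\Big)V(\pi).$$

Finally, $L/(B+1)\ge\theta'$, where $\theta'=\theta/(1+\eta)$ and $\eta=2/(n(1-c))$. Also,
$$e^{-\theta'}-e^{-\theta}\le\eta\,\theta'e^{-\theta'}\le\frac\eta e\le\frac1{n(1-c)}.$$
Since $e^{-\theta}=(1-c)^{1/c}$, Lemma 8 gives the claim. □

In the next two proofs we may assume that $n$ is large. For $n\ge9$ we have $n'\le2n$. By the Chernoff bound, any binomial or Poisson variable $Y$ with mean at least $n'$ then satisfies
$$\Pr(Y<n)\le e^{-(n'-n)^2/(2n')}\le1/n. \tag{7}$$

*Proof of Theorem 2.* Extend the sample to an infinite independent sequence and scan it in order. At history $h$, accept the current action $a$ with probability $\pi(a\mid h)/(C\pi_0(a))$, and take it if it is accepted.

Each trial succeeds with probability $1/C$ regardless of the past, and an accepted action has law $\pi(\cdot\mid h)$. So the first $n$ accepted actions form a run of $\pi$ that is independent of the acceptance times. By (7), this run uses only the first $K$ samples with probability at least $1-1/n$. Rewards are nonnegative, so the optimal value on the sampled actions is at least $(1-1/n)V(\pi)$ in expectation.

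Apply Theorem 1 conditionally on the sample. Here $1/C-O(\delta_n)\le n/K\le1/C$, and $\rho$ is Lipschitz on $(0,1/C]$. □

*Proof of Theorem 3.* **Embedding.** Let the seed be a Poisson process of points
$$(\tau,a,z,y)\in[0,\infty)\times\mathcal A\times[0,\infty)\times[0,1]$$
with intensity $d\tau\,\pi_0(a)\,dz\,dy$. We call $\tau$ the time. Let $\mathcal L$ contain $(a,z)$ for each point with $\tau\le n'$ and $z<1$. This list has the law required by the theorem.

Set $\tau_0=0$. In step $i\le n$, the competitor defines $\ell(a)=\pi(a\mid h^*_{i-1})/\pi_0(a)$, $w(a)=\max\{\ell(a),\underline w\}$, and
$$E_i=\{(a,z,y):z\le w(a),\;y\le\ell(a)/w(a)\}.$$
This region has measure $\sum_a\pi_0(a)\ell(a)=1$. The competitor finds the first point $(\tau_i,b_i,z_i,y_i)$ in $E_i$ after time $\tau_{i-1}$, and takes $b_i$. Put $w_i=w(b_i)$.

Condition on $\phi$ and the process up to time $\tau_{i-1}$. The strong Markov property and independence on disjoint regions give the following.

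- The gap $\tau_i-\tau_{i-1}$ is standard exponential and independent of $(b_i,z_i)$.
- The action $b_i$ has law $\pi(\cdot\mid h_{i-1}^*)$, and given $b_i$, the mark $z_i$ is uniform on $[0,w_i]$.
- Given $\tau_i$, all other points after time $\tau_{i-1}$ are independent of $(b_i,z_i)$.

Later regions do not depend on $z_i$. Let $\mathcal G$ be generated by $\phi$, all pairs $(\tau_i,b_i)$, and all unselected points. Given $\mathcal G$, the $z_i$ are therefore independent and uniform on $[0,w_i]$.

Stop the competitor after $N=|\{i\le n:\tau_i\le n'\}|$ steps. It is then embedded. The times $\tau_i$ are independent of its untruncated trajectory, so (7) gives $\mathbb E[r(h_N^*)]\ge(1-1/n)V(\pi)$.

**Error terms.** The variable $D$ is compound Poisson, with mean $n'(1-\mu)$ and variance at most $n'$. Take $L=n-n'(1-\mu)=n(\mu-O(\delta_n))$, which is positive for large $n$ because $\mu\ge\psi(0)$. Then $\mathbb E[1-R]\le\sqrt{n'}/(2L)=O(\delta_n)$. For each seed, the competitor has value at most $V^*$. Hence
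$$\mathbb E[R\,r(h_N^*)]\ge V(\pi)-O(\delta_n)V^*.$$

Let $\Gamma=1/(1-1/\underline w)$. For $i\le n$, the variable $g_i\mathbb 1\{z_i\ge1\}$ lies in $[0,\Gamma]$. Its mean given the earlier steps is $\sum_a\pi(a\mid h^*_{i-1})\,m(w(a))\le M$. By the Azuma–Hoeffding inequality, the sum of these $n$ variables exceeds $nM+\Gamma\sqrt{n\ln n}$ with probability at most $n^{-2}$.

Take $B=nM+\Gamma(\sqrt{n\ln n}+1)$. Outside that event, every $\lambda_i$ equals $1$. Since $d_i\le V^*$, we get $\mathbb E\sum_i(1-\lambda_i)d_i\le V^*/n$. As $M\ge\psi(0)$, Lemma 8 yields
$$V(\hat\pi)\ge(1-e^{-\mu/M})V(\pi)-O(\delta_n)V^*. \tag{8}$$

**Removing $V^*$.** Each action of $\hat\pi$ has at least $\psi(0)$ times the largest gain. By Lemma 7 and (3),
$$V^*-\mathbb E[r(h_{t-1})]\le\frac n{\psi(0)}\,\mathbb E[r(h_t)-r(h_{t-1})].$$
Iterating over $t\le n$ gives $V(\hat\pi)\ge(1-e^{-\psi(0)})V^*$. So the last term of (8) is $O(\delta_n)V(\hat\pi)$, and rearranging proves the claim. □

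*Proof of Corollary 4.* Take $\underline w=2$. We have $\mu\ge\int_0^1(1+\epsilon\ln z)\,dz=1-\epsilon$. Since $\psi\ge1/2$, for $w\ge2$,
$$m(w)\le\max_{z\in[0,1]}\Big[\psi(z)-\frac z{2w}\Big]\le\max\Big\{\frac12,\;1-\epsilon+\epsilon\ln(2\epsilon w)\Big\}.$$
The second entry is the larger one, because $\epsilon\le1/(6e)$ and $\epsilon\ln(4\epsilon)\ge-1/(4e)$.

Fix $h$, draw $a\sim\pi(\cdot\mid h)$, and let $\ell=\pi(a\mid h)/\pi_0(a)$. Then $\mathbb E[\ln\ell]\le\kappa$ and $\mathbb E[1/\ell]\le1$. By Jensen's inequality,
$$\mathbb E\ln\max\{\ell,2\}\le\mathbb E\ln\ell+\ln\mathbb E[1+2/\ell]\le\kappa+\ln3.$$
So Theorem 3 applies with $M=1-\epsilon+\epsilon\ln(6\epsilon e^\kappa)=1-2\epsilon$, and $\mu/M\ge1+\epsilon$. Finally,
$$1-e^{-1-\epsilon}\ge1-\frac1e+\frac\epsilon{e(1+\epsilon)}\ge1-\frac1e+\frac{e^{-\kappa}}{48}.\qquad\square$$

*Proof of Theorem 5.* **The instance.** Fix a small $\delta\in(0,1/4]$. Let $O$ be a uniformly random set of $\lceil n^3/C\rceil$ actions. For a set of actions $A$, define
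$$\xi=1+\delta-\frac{|A\cap O|}n,\qquad\zeta=1-\frac{|A\setminus O|/n+\delta}{C-1},\qquad\nu=\frac{\xi+(C-1)\zeta}C=1-\frac{|A|}{Cn}.$$
The reward is $r(A)=1-G(\xi,\zeta)$, where
$$G(\xi,\zeta)=\begin{cases}0,&\xi\le0,\\ \xi\,\zeta^{C-1},&0<\xi<\zeta,\\ \nu_+^{\,C},&\xi>0\text{ and }\xi\ge\zeta.\end{cases}$$

The function $G$ is continuous. On the half-plane $\xi>0$ it is continuously differentiable, with
$$\partial_\xi G=\max\{\zeta,\nu,0\}^{C-1},\qquad\partial_\zeta G=(C-1)\begin{cases}\xi\,\zeta^{C-2},&\xi<\zeta,\\ \nu_+^{\,C-1},&\xi\ge\zeta.\end{cases}$$
Because $C\ge2$, both derivatives are nonnegative and nondecreasing in each variable. This remains true when they are extended by zero to $\xi\le0$.

Adding a new action lowers either $\xi$ or $\zeta$ by an amount that depends only on that action. Its gain is the integral of the corresponding derivative over that segment, so (1) holds. Also $r(\emptyset)=0$, and hence $0\le r\le1$.

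**The competitor.** Let $\pi$ sample uniformly from $O$ in each step, so that $\pi\le C\pi_0$. With probability at least $1-C/n$, its actions are distinct. In that case $\xi=\delta<\zeta\le1$, and the reward is at least $1-\delta$. Thus $V(\pi)\ge(1-\delta)(1-C/n)$.

**Hiding $O$.** Let $\bar r(A)=1-(1-|A|/(Cn))_+^C$, which does not depend on $O$. We have $r(A)=\bar r(A)$ in two cases:

- $\xi\ge\zeta$, which is equivalent to $|A\cap O|\le|A|/C+\delta n$;
- $|A|\ge Cn$, where $\nu\le0$ and both rewards equal $1$.

For a fixed $A$ with $|A|<Cn$, the mean of $|A\cap O|$ is at most $|A|/C+C/n^2$. Hoeffding's inequality for sampling without replacement gives $\Pr(r(A)\ne\bar r(A))\le e^{-\delta^2n/C}$ for large $n$.

Fix the seed of a policy that makes at most $Q$ evaluations, and answer them with $\bar r$. The evaluated sets and the final set then do not depend on $O$. Except with probability $(Q+1)e^{-\delta^2n/C}$, the rewards $r$ and $\bar r$ agree on all of them. In that case the true run is the same, and it earns at most $1-(1-1/C)^C$.

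Take $\alpha=\delta^2/(2C)$ and average over seeds. Some choice of $O$ then gives $V(\hat\pi)\le1-(1-1/C)^C+o(1)$. Choosing $\delta$ small in terms of $\varepsilon$ completes the proof. □

*Proof of Proposition 6.* Take the preceding instance with $\delta$ small and $C$ so large that $\rho(1/C)\le1-1/e+\varepsilon/2$. Add $k=\lceil\sqrt n\rceil$ pairs of actions that do not affect the reward. Let $P$ contain one uniformly random action from each pair. Define $\pi_0(\cdot\mid h)$ as follows.

- If $h$ consists of exactly one action from each of the first $j<k$ pairs, it is uniform on pair $j+1$.
- If the added actions in $h$ are exactly $P$, it is uniform on $O$.
- Otherwise, it is uniform on the original actions.

The competitor takes the actions of $P$ in order and follows $\pi_0$ at all other histories. It satisfies $\pi\le2\pi_0$, and its value is at least $1-\delta-o(1)$.

Answer the policy's evaluations with $\bar r$ and with the reference that omits the second rule. These answers depend on neither $O$ nor $P$. Each reference evaluation is wrong with probability at most $2^{-k}$. The union bound in the previous proof shows that a policy with polynomially many evaluations has value at most $\rho(1/C)+o(1)$ on some instance. For small $\delta$ and large $n$, this is less than $(1-1/e+\varepsilon)V(\pi)$. □
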